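# Sharp one-sided rates for empirical exponential Orlicz norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mies (2025) proved a law of large numbers for the empirical Orlicz norm $\widehat\sigma_n$ of an iid sample, and conjectured that it has no universal rate. For the Orlicz functions $\exp(x^\alpha)-1$, $\alpha\ge1$, we show that overestimation does have a universal rate, and we determine it. Whenever the true norm $\sigma$ is positive and finite, almost surely $\widehat\sigma_n/\sigma\le 1+(1+o(1))\log\log\log n/(\alpha\log n)$. The constant is attained, and an integral test identifies all monotone universal bounds. We also compute the worst-case probability of overestimation for every sample size. For $t\ge\log 2$, the maximum of $P\big(\widehat\sigma_n^\alpha/\sigma^\alpha\ge 1+t/\log(n+1)\big)$ over all such distributions is $1-\big(1-\frac1{(n+1)e^t-1}\big)^n$. For every $t>0$, the supremum converges to the Gumbel tail $1-\exp(-e^{-t})$. Underestimation can vanish arbitrarily slowly for every Orlicz function, which confirms the conjecture for the absolute error.

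## 1 Motivation

Let $\psi:[0,\infty)\to[0,\infty)$ be an Orlicz function, that is, convex, increasing and unbounded, with $\psi(0)=0$. For iid copies $X_1,X_2,\dots$ of a real random variable $X$, the Orlicz norm and its empirical version are

$$
\sigma=\|X\|_\psi=\inf\Big\{s>0\ \Big|\ \mathbb E\,\psi\big(\tfrac{|X|}{s}\big)\le1\Big\},\qquad 
\widehat\sigma_n=\inf\Big\{s>0\ \Big|\ \frac1n\sum_{i=1}^n\psi\big(\tfrac{|X_i|}{s}\big)\le1\Big\}.
$$

We mainly consider $\psi_\alpha(x)=\exp(x^\alpha)-1$ with $\alpha\ge1$. This family includes the sub-exponential norm ($\alpha=1$) and the sub-Gaussian norm ($\alpha=2$).

Mies (2025) showed that $\widehat\sigma_n\to\sigma$ almost surely as soon as $\sigma<\infty$. For $\psi_\alpha$ with $\alpha\in[1,2]$, he also showed that each polynomial rate fails for some fixed distribution. He noted that this leaves a logarithmic rate possible, and conjectured that there is no rate at all. Liu et al. (2026) have since obtained nearly matching minimax bounds for the sub-Gaussian variance proxy, a related but different functional, under additional restrictions on the tail.

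This note determines how far the law of large numbers can be improved without additional assumptions. The answer depends on the sign of the error. Underestimation has no rate. For $\psi_\alpha$, overestimation is of order at most $1/\log n$ in probability, uniformly in the distribution. We measure it by

$$
T_n=\log(n+1)\left(\frac{\widehat\sigma_n^{\,\alpha}}{\sigma^\alpha}-1\right),\qquad \psi=\psi_\alpha,\quad 0<\sigma<\infty .
$$

Section 2 finds the fastest possible almost sure growth of $T_n$. Section 3 finds the largest possible value of $P(T_n\ge t)$, exactly for $t\ge\log2$ and asymptotically for every $t>0$.

That nonparametric inference may be impossible, or possible on one side only, goes back to Bahadur and Savage (1956) and Donoho (1988). The closest quantitative results concern $\psi(x)=x$, where $\widehat\sigma_n$ is a mean of nonnegative variables. Its worst-case upper tail is the subject of conjectures of Samuels (1966) and Feige (2006). Vlassis and Thomas (2026) recently proved the validity of a test proposed by Gaffke (2005). Fu et al. (2026) and Nie and Wei (2026) deduced Feige's conjectured constant $1/e$ from this, and Ling (2026) proved Samuels' conjecture. For fixed $t>0$ and large $n$, a direct application of these linear inequalities bounds $P(T_n\ge t)$ only by about $1-1/e$, however large $t$ is.

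In Section 3 we follow Fu et al. in applying the Vlassis–Thomas theorem to a deterministic bound on Gaffke's statistic. They bound the statistic on a half-space. We have to maximize it on a curved surface, and this is the main new step. The results of Section 2 use only classical tools.

## 2 Almost sure rates

Write $\log_k$ for the $k$-fold iterated logarithm. Series involving it start at a sufficiently large index.

**Theorem 2.1 (Integral test).** *Let $\psi=\psi_\alpha$, and let $(t_n)$ be nondecreasing and eventually positive. Consider the series*

$$
\sum_n\frac{e^{-t_n}}{n\,\log n\,\log_4 n}. \tag{1}
$$

*(a) If (1) converges, then for every $X$ with $0<\|X\|_\psi<\infty$, almost surely $T_n<t_n$ for all large $n$.*

*(b) If (1) diverges, there is an $X$ with $\|X\|_\psi=1$ such that almost surely $T_n\ge t_n$ for infinitely many $n$.*

For $t_n=\log_3n+c\log_4n$, the series converges if and only if $c>1$. Since $\widehat\sigma_n/\sigma=(1+T_n/\log(n+1))^{1/\alpha}$, the choices $c=2$ and $c=0$ give the following rate.

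**Corollary 2.2 (Law of the triple logarithm).** *If $\psi=\psi_\alpha$ and $0<\|X\|_\psi<\infty$, then*

$$
\limsup_{n\to\infty}\ \frac{\log n}{\log\log\log n}\cdot\frac{\widehat\sigma_n-\sigma}{\sigma}\ \le\ \frac1\alpha\qquad\text{almost surely.}
$$

*There is an $X$ for which equality holds almost surely.*

Informally, the rate arises as follows. Suppose that $\psi(|X|/\sigma)$ has mean one, and that a remote atom of probability $p$ contributes $\delta$ to this mean. Until the atom is observed, the sample mean falls short by about $\delta$. If it is first observed at time $n$, it adds $\delta/(np)$. The ratio of gain to shortfall does not involve $\delta$. Hence each of infinitely many well separated atoms has a chance of order $e^{-t}$ to cause $T_n\ge t$. At the relevant values of $t$, there is room for about $\log_2n/\log_4n$ such atoms up to time $n$, which leads to (1).

In the other direction there is no rate, and changing the estimator does not help.

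**Theorem 2.3 (No rate from below).** *Let $\psi$ be any Orlicz function. Let $\widetilde\sigma_n=\widetilde\sigma_n(X_1,\dots,X_n)$ be estimators that converge in probability to $\|X\|_\psi$ whenever $X$ has finite support. For every positive sequence $r_n\to0$, there is an $X$ with $\|X\|_\psi=1$ such that*

$$
\limsup_{n\to\infty}\frac{\|X\|_\psi-\widetilde\sigma_n}{r_n}=\infty\qquad\text{almost surely.}
$$

The theorem applies to $\widehat\sigma_n$, and so proves the conjecture of Mies with a distribution that does not depend on $n$. Its proof is a diagonal construction of a familiar kind, see Devroye (1982) and Antos and Kontoyiannis (2001).

## 3 Worst-case distribution

For $\psi=\psi_\alpha$, define

$$
\pi_n(t)=\sup\big\{P(T_n\ge t)\ \big|\ 0<\|X\|_\psi<\infty\big\}.
$$

**Theorem 3.1 (Worst-case distribution).** *Let $n\ge1$, $t>0$ and $M=(n+1)e^t-1$.*

*(a) If $t\ge\log2$, then*

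$$
\pi_n(t)=1-\Big(1-\frac1M\Big)^n, \tag{2}
$$

*and the supremum is attained by the Bernoulli distribution with success probability $1/M$.*

*(b) If $3\log(n+1)/n\le t<\log2$, then*

$$
1-\Big(1-\frac1M\Big)^n\le\pi_n(t)\le1-\Big(1-\frac1{M-1}\Big)^n .
$$

*In particular, $\pi_n(t)\to1-\exp(-e^{-t})$ for every $t>0$.*

The proof of the upper bounds also covers independent observations with different distributions, if $\sigma$ is any common upper bound on their norms.

Some restriction on $t$ is needed in (2). Fix $n\ge2$ and let $X$ be Bernoulli with success probability $p<1$. A sample consisting only of ones has $T_n>0$. Taking $p$ close to one shows that $\pi_n(t)\to1$ as $t\downarrow0$, whereas the right side of (2) stays away from one. We do not claim that $\log 2$ is the smallest possible threshold.

Theorem 3.6 of Mies (2025) is printed for the signed error, although its proof concerns the impossibility of distinguishing the norms $0$ and $1$. The sign matters here. If $\psi=\psi_\alpha$ and $r_n\log n\to\infty$, then Theorem 3.1 gives $P(\widehat\sigma_n-\sigma>r_n)\to0$ uniformly over $\|X\|_\psi\le1$.

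The extremal distribution in Theorem 3.1 changes with $n$ and $t$. One might therefore hope for a better bound when the distribution is fixed. The next result excludes this.

**Proposition 3.2.** *For $\psi=\psi_\alpha$, there is a single $X$ with $\|X\|_\psi=1$ such that*

$$
\limsup_{n\to\infty}P(T_n\ge t)=1-\exp(-e^{-t})\qquad\text{for all }t>0 .
$$

**Example ($L_p$ norms).** The fast growth of $\psi_\alpha$ is essential. Let $\psi(x)=x^p$ and $r>1$, and let $X$ be Bernoulli with success probability $1/(nr^p)$. One success suffices for $\widehat\sigma_n\ge r\sigma$, so this event has probability tending to $1-\exp(-r^{-p})$. Thus the relative overestimation of an $L_p$ norm does not vanish uniformly.

**Example (Confidence bounds).** Let $\psi=\psi_\alpha$ and $0<\delta\le1/3$, and put

$$
p=1-(1-\delta)^{1/n},\qquad c_{n,\delta}=\left(\frac{\log(n+1)}{\log(1+1/p)}\right)^{1/\alpha}.
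$$

Since $(1+\frac1{2n})^n\ge\frac32$, we have $1/p\ge2n+1$. Theorem 3.1(a) therefore applies with $M=1/p$, and

$$
P\big(\sigma>c_{n,\delta}\,\widehat\sigma_n\big)\ge1-\delta\qquad\text{whenever }0<\sigma<\infty .
$$

Bernoulli distributions show that no larger multiple of $\widehat\sigma_n$ has this property. For $\alpha=2$, $n=1000$ and $\delta=0.05$, the optimal factor is about $0.836$. Markov's and Jensen's inequalities give the factor $(\log(1+\delta)/\log2)^{1/2}\approx0.265$.

## Proofs

Except in the proof of Theorem 2.3, we take $\psi=\psi_\alpha$ and put $Y_i=\psi(|X_i|/\sigma)$. By monotone convergence, $\mathbb EY_i\le1$. Conversely, each $Y\ge0$ with $\mathbb EY=1$ arises from $X=\psi^{-1}(Y)$, which has norm one. Given $n$ and $t>0$, write

$$
\lambda=\frac{\log(n+1)}{\log(n+1)+t},\qquad \varepsilon=1-\lambda,\qquad g(y)=(1+y)^\lambda-1,\qquad M=(n+1)e^t-1 .
$$

The function $g$ is increasing and concave, with $g(0)=0$, $g(M)=n$ and $g(y)\le\lambda y$. Because $g(Y_i)=\psi(\lambda^{1/\alpha}|X_i|/\sigma)$,

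$$
T_n\ge t\iff\sum_{i=1}^n g(Y_i)\ge n. \tag{3}
$$

Two of the constructions use the following estimate.

**Lemma 3.3 (Discrete distributions).** *Let $1\le z_{j_0}<z_{j_0+1}<\dots$, and let $\delta_j>0$, $j\ge j_0$, sum to one. Let $Y=z_j$ with probability $\delta_j/z_j$, and $Y=0$ otherwise, so that $\mathbb EY=1$. For $j>j_0$ and $\eta>0$, outside an event of probability at most $z_{j-1}/(n\eta^2)$,*

$$
\frac1n\sum_{i=1}^n g(Y_i)\mathbf 1(Y_i<z_j)\ \ge\ 1-\sum_{k\ge j}\delta_k-2\varepsilon\sum_{k<j}\delta_k\log(1+z_k)-\eta .
$$

*Proof.* For $z\ge1$,

$$
g(z)\ge(1+z)\big(1-\varepsilon\log(1+z)\big)-1\ge z\big(1-2\varepsilon\log(1+z)\big).
$$

Hence each summand has mean at least $\sum_{k<j}\delta_k(1-2\varepsilon\log(1+z_k))$. Its second moment is at most $z_{j-1}\mathbb EY=z_{j-1}$. Apply Chebyshev's inequality. ∎

### Proof: Integral test (Theorem 2.1)

Let $s_j=\prod_{k=3}^j\log k$ and $N_j=\lceil e^{s_j}\rceil$. Then $\log s_j\sim j\log\log j$, so $\log_3N_j\sim\log j$ and $\log_4N_j\sim\log\log j$. Consequently,

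$$
\sum_{N_j\le n<N_{j+1}}\frac1{n\log n\log_4n}\sim\frac{\log(s_{j+1}/s_j)}{\log\log j}\longrightarrow1 .
$$

As $t_n$ is monotone, (1) converges if and only if $\sum_j\exp(-t_{N_j})$ converges.

**Part (a).** Replacing $t_n$ by $\min(t_n,2\log_3n)$ preserves convergence and strengthens the claim. So assume $t_n\le2\log_3n$, and put $h_j=t_{N_j}$. The sequence $e^{-h_j}$ is nonincreasing and summable, so $je^{-h_j}\to0$. Thus $\log j\le h_j\le3\log j$ for large $j$.

Fix a large $j$ and $n\in[N_j,N_{j+1})$. Write $h=h_j$, and take $\lambda,\varepsilon$ corresponding to $n$ and $t=h$. Since $\log(n+1)+h\le2s_j\log j$,

$$
\varepsilon\ge\frac1{2s_j}\ge\frac1{2\log n}. \tag{4}
$$

Let $U_i=1+Y_i$, so that $U_i\ge1$ and $\mathbb EU_i\le2$. By (3), $T_n\ge t_n$ implies $\sum_{i\le n}U_i^\lambda\ge2n$. Put

$$
B_j=e^{s_j/2},\qquad m_j=\mathbb E\big[U_1\mathbf 1(U_1>B_j)\big],\qquad d=2-\mathbb EU_1^\lambda .
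$$

Jensen's inequality and (4) give two lower bounds on $d$:

$$
d\ge2-2^\lambda\ge\varepsilon,\qquad d\ge\mathbb E\big[U_1-U_1^\lambda\big]\ge(1-B_j^{-\varepsilon})\,m_j\ge(1-e^{-1/4})\,m_j\ge\frac{m_j}5. \tag{5}
$$

We split the observations at the level $b=n^{1-1/h}$, which is at least $B_j$. The variables $V_i=U_i^\lambda\mathbf 1(U_i\le b)$ lie in $[0,b]$, with $\mathbb EV_i\le2-d$ and $\mathbb EV_i^2\le2b$. By Bernstein's inequality, (4), (5) and $h\le2\log_3n$,

$$
P\Big(\sum_{i=1}^nV_i\ge n\big(2-\tfrac d2\big)\Big)\le\exp\Big(-\frac{n\varepsilon^2}{20\,b}\Big)\le\exp\Big(-\frac{n^{1/(2\log_3n)}}{80(\log n)^2}\Big).
$$

This is summable in $n$. Hence, almost surely, $\sum_{i\le n}V_i<n(2-d/2)$ for all large $n$.

For the remaining observations, note that $h^2\le\log n$, so

$$
\varepsilon\log b=\frac{(h-1)\log n}{\log(n+1)+h}\ge(h-1)\Big(1-\frac{h+1}{\log n}\Big)\ge h-2 .
$$

It follows that $U_i^\lambda\mathbf 1(U_i>b)\le e^{2-h}U_i\mathbf 1(U_i>B_j)$. By (5), almost surely for all large $j$, the occurrence of $T_n\ge t_n$ for some $n\in[N_j,N_{j+1})$ therefore forces

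$$
\sup_{n\ge1}\frac1n\sum_{i=1}^nU_i\mathbf 1(U_i>B_j)>\frac{e^{h_j-2}}{10}\,m_j. \tag{6}
$$

The maximal ergodic inequality states that the running averages of iid nonnegative integrable variables ever exceed $x$ times their mean with probability at most $1/x$. So (6) has probability at most $10e^{2-h_j}$. This is summable, and the Borel–Cantelli lemma proves (a).

**Part (b).** Let $h_j=\min(t_{N_j},3\log j)$ and $J=\{j\mid h_j=t_{N_j}\}$. The indices outside $J$ contribute at most $\sum_jj^{-3}$ to $\sum_j\exp(-t_{N_j})$, so $\sum_{j\in J}e^{-h_j}=\infty$.

Take $Y$ as in Lemma 3.3, with

$$
\delta_j=2^{j_0-1-j},\qquad M_j=(N_j+1)e^{h_j}-1,\qquad z_j=51\,\delta_jM_j,\qquad j\ge j_0 .
$$

Choose $j_0$ so large that, for $j\ge j_0$, we have $h_j>0$, $1\le z_j<z_{j+1}$, $\log(1+z_j)\le2s_j$ and $s_{j+1}\ge4s_j$. Then $\delta_ks_k$ at least doubles at each step, so $\sum_{k<j}\delta_ks_k\le4\delta_js_{j-1}$.

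Apply the lemma with $n=N_j$, $t=h_j$ and $\eta=\delta_j$. Here $\varepsilon\le3\log j/s_j=3/s_{j-1}$, and thus

$$
\sum_{k\ge j}\delta_k+2\varepsilon\sum_{k<j}\delta_k\log(1+z_k)+\eta\le2\delta_j+48\delta_j+\delta_j=51\delta_j .
$$

The exceptional probabilities are at most $4^je^{2s_{j-1}-s_j}$, which is summable. Hence, almost surely for all large $j$,

$$
\sum_{i\le N_j}g(Y_i)\mathbf 1(Y_i<z_j)\ge N_j(1-51\delta_j).
$$

Once $51\delta_j\le1$, concavity gives $g(z_j)\ge51\delta_j\,g(M_j)=51\delta_jN_j$. By (3), almost surely for all large $j$, we therefore have $T_{N_j}\ge h_j$ on the event

$$
A_j=\{Y_i=z_j\text{ for some }N_{j-1}<i\le N_j\}.
$$

These events are independent. For large $j$,

$$
P(A_j)\ge1-\exp\Big(-\frac{N_j-N_{j-1}}{51M_j}\Big)\ge1-\exp\Big(-\frac{e^{-h_j}}{204}\Big).
$$

Thus $\sum_{j\in J}P(A_j)=\infty$, and almost surely $A_j$ occurs for infinitely many $j\in J$. ∎

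### Proof: No rate from below (Theorem 2.3)

Let $\sigma_j=1-2^{-j}$. We construct finitely supported distributions $P_j$ on $[0,\infty)$ with norm $\sigma_j$ and $P_j(\{0\})\ge2^{-j}$. The first one, $P_0$, is the point mass at zero.

Given $P_j$, consistency allows us to choose $n_j$, larger than all earlier choices, such that

$$
r_{n_j}\le4^{-j}\qquad\text{and}\qquad P_j^{\otimes n_j}\big(\widetilde\sigma_{n_j}>\sigma_{j+1}\big)\le2^{-j}.
$$

By convexity, $\int\psi(x/\sigma_{j+1})\,dP_j\le\sigma_j/\sigma_{j+1}<1$. Since $\psi$ is continuous and unbounded, we can move the mass $2^{-j-1}/n_j$ from zero to a positive point at which this integral becomes one. The resulting distribution $P_{j+1}$ has norm $\sigma_{j+1}$.

The $P_j$ converge in total variation. Let $X$ have the limit distribution. Monotone convergence gives $\mathbb E\psi(X)\le1$, and $\|X\|_\psi\ge\sigma_j$ for all $j$. Hence $\|X\|_\psi=1$.

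The total variation distance between $P_j$ and the limit is at most $2^{-j}/n_j$. For a sample from $X$, it follows that $P(\widetilde\sigma_{n_j}>\sigma_{j+1})\le2^{1-j}$. By the Borel–Cantelli lemma, almost surely $(1-\widetilde\sigma_{n_j})/r_{n_j}\ge2^{j-1}$ for all large $j$. ∎

### Proof: Worst-case distribution (Theorem 3.1)

If $X$ is Bernoulli with success probability $1/M$, then $Y_i\in\{0,M\}$. By (3), $T_n\ge t$ holds exactly when there is at least one success. This proves the lower bounds, for every $t>0$.

For the upper bounds, let $(D_0,\dots,D_n)$ be uniformly distributed on the probability simplex. Gaffke's statistic is the function

$$
K(y)=P\Big(\sum_{i=1}^ny_iD_i\le1\Big),\qquad y\in[0,\infty)^n .
$$

We use the following result of Vlassis and Thomas (2026, Thm. 1), in the form stated by Fu et al. (2026, Thm. 2.1).

> If $Y_1,\dots,Y_n$ are independent and nonnegative with $\mathbb EY_i\le1$, then $P(K(Y_1,\dots,Y_n)\le p)\le p$ for all $p\in[0,1]$.

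In view of (3), the upper bounds follow from Lemma 3.4 below. The Gumbel limit then follows from $M/n\to e^t$. ∎

**Lemma 3.4 (Maximum of Gaffke's statistic).** *Let $y\in[0,\infty)^n$ satisfy $\sum_ig(y_i)\ge n$.*

*(a) If $t\ge\log2$, then $K(y)\le1-(1-1/M)^n$.*

*(b) If $3\log(n+1)/n\le t<\log2$, then $K(y)\le1-(1-1/(M-1))^n$.*

The proof expresses derivatives of $K$ through the density of a sum with one additional exponential term. This device is known from extremal problems for gamma sums, see Bock et al. (1987), Székely and Bakirov (2003) and Abbe et al. (2013). Step 3 uses a simple case of the variation diminishing property (Karlin, 1968). What is specific to our problem is that $g'$ can be represented through a log-convex function, which we compare with a log-concave density.

*Proof of Lemma 3.4.* Let $E_0,\dots,E_n,E'$ be independent standard exponential variables. Writing $D_i=E_i/\sum_kE_k$ gives

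$$
K(y)=P(S\le0),\qquad S=\sum_{i=0}^na_iE_i,\qquad a_0=-1,\quad a_i=y_i-1\ \ (i\ge1).
$$

The function $K$ is continuous and nonincreasing in each coordinate. It therefore suffices to bound its maximum on the compact surface $\{y\ge0\mid\sum_ig(y_i)=n\}$.

For $n=1$, this surface is the point $M$, and $K(M)=1/M$. So let $n\ge2$, and let $y$ be a maximizer with $y_1\ge\dots\ge y_n$. Since $g(1)<1$, we have $a_1>0$.

**Step 1: Varying the coefficients.** In this step, the coefficients are arbitrary subject to $a_0<0<a_1$. The density $f$ of $S$ is the convolution of the two-sided exponential density of $a_0E_0+a_1E_1$ with the distribution of the other terms. Thus $f$ is positive, bounded, continuous and log-concave. The density of $S+bE'$ at zero is

$$
\varphi(b)=\int_0^\infty f(-bs)\,e^{-s}\,ds .
$$

It is positive, jointly continuous in $(a_0,\dots,a_n,b)$, and smooth in $b\ne0$.

If one coefficient $a_i$ is replaced by $b$, then $P(S\le0)$ changes by

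$$
-(b-a_i)\,\varphi(b). \tag{7}
$$

If $a_1=a_2$ and these two coefficients are replaced by $b\ne c$, the change is

$$
-\frac{(b-a_1)^2\varphi(b)-(c-a_1)^2\varphi(c)}{b-c}. \tag{8}
$$

To see this, let $\chi(\theta)$ be the characteristic function of $S$, and put $z=\mathrm i\theta$. The two replacements multiply $\chi$ by

$$
\frac{1-za_i}{1-zb}=1+\frac{z(b-a_i)}{1-zb}
$$

and

$$
\frac{(1-za_1)^2}{(1-zb)(1-zc)}=1+\frac z{b-c}\left[\frac{(b-a_1)^2}{1-zb}-\frac{(c-a_1)^2}{1-zc}\right],
$$

respectively. The new distribution function minus the old one has Fourier transform $-(\chi_{\rm new}-\chi)/z$. The density of $S+bE'$ has Fourier transform $\chi/(1-zb)$. Continuous integrable functions with equal Fourier transforms coincide, and evaluation at zero gives (7) and (8).

By (7), $P(S\le0)$ is continuously differentiable in the coefficients, with partial derivatives $-\varphi(a_i)$. It is unchanged when all coefficients are multiplied by the same positive number. Hence

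$$
\sum_{i=0}^na_i\,\varphi(a_i)=0. \tag{9}
$$

**Step 2: Optimality conditions.** Return to the maximizer $y$, and define

$$
\Phi(b)=\varphi(b)-\mu\,(2+b)^{-\varepsilon},\qquad b\ge-1,
$$

where $\mu>0$ is chosen so that $\Phi(a_1)=0$. Note that $g'(y_i)=\lambda(2+a_i)^{-\varepsilon}$.

For $i\ge2$, increase $g(y_i)$ by $\eta$ and decrease $g(y_1)$ by $\eta$. This changes $K$ by $-\eta\,\Phi(a_i)/g'(y_i)+o(\eta)$. Small positive $\eta$ are always admissible, and small negative $\eta$ are admissible if $y_i>0$. Therefore

$$
\Phi(a_i)\ge0\quad\text{for }1\le i\le n,\qquad\text{with equality if }y_i>0. \tag{10}
$$

Suppose that $y_1=y_2$. Replace these coordinates by $y_1+\eta$ and $y_1-\eta'$, where $\eta>0$ is small and $\eta'$ preserves the constraint. A Taylor expansion of $g$ gives $\eta'=\eta-\kappa\eta^2+o(\eta^2)$, with $\kappa=\varepsilon/(2+a_1)$. By (8), the change of $K$ is

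$$
-\frac{\eta^2\varphi(a_1+\eta)-\eta'^2\varphi(a_1-\eta')}{\eta+\eta'}=-\eta^2\big[\kappa\varphi(a_1)+\varphi'(a_1)\big]+o(\eta^2).
$$

The bracket equals $\Phi'(a_1)$, because $\Phi(a_1)=0$. Thus

$$
y_1=y_2\quad\Longrightarrow\quad\Phi'(a_1)\ge0. \tag{11}
$$

**Step 3: The sign of $\Phi$.** We show that, for any $b_0\in[-1,0)$,

$$
\Phi(b_0)\ge0\quad\Longrightarrow\quad\Phi>0\text{ on }(b_0,a_1)\ \text{ and }\ \Phi'(a_1)<0. \tag{12}
$$

Recall that $x^{-\varepsilon}=\frac{\sin\pi\varepsilon}{\pi}\int_0^\infty\frac{v^{-\varepsilon}}{v+x}\,dv$ for $x>0$. Define

$$
q(x)=\mu\,\frac{\sin\pi\varepsilon}{\pi}\int_0^\infty e^{-x/(v+2)}\,\frac{v^{-\varepsilon}}{v+2}\,dv,\qquad x\in\mathbb R .
$$

As a nondegenerate mixture of exponentials, $q$ is strictly log-convex. Also, $q(x)\le q(0)\max(1,e^{-x/2})$. Fubini's theorem gives $\int_0^\infty q(bs)e^{-s}ds=\mu(2+b)^{-\varepsilon}$ for $b\ge-1$, and so

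$$
\Phi(b)=\int_0^\infty H(bs)\,e^{-s}\,ds,\qquad H(x)=f(-x)-q(x).
$$

The function $H$ has the same sign as $\log f(-x)-\log q(x)$, which is strictly concave.

Since $\Phi(b_0)\ge0$ and $\Phi(a_1)=0$, the function $H$ is nonnegative at some negative point and at some positive point. Strict concavity yields $\Phi(0)=H(0)>0$. Consequently, each of the two functions $x\mapsto H(\pm x)$ on $(0,\infty)$ is either positive throughout, or changes sign exactly once, from positive to negative, at a point $x_\pm$.

Put $L_\pm(\theta)=\int_0^\infty H(\pm x)e^{-\theta x}dx$, so that $\Phi(\pm1/\theta)=\theta L_\pm(\theta)$. The integral $L_+$ converges for $\theta>0$, and $L_-$ converges for $\theta>1/2$. If there is no sign change, then $L_\pm$ is positive. Otherwise,

$$
\frac d{d\theta}\big[e^{\theta x_\pm}L_\pm(\theta)\big]=\int_0^\infty(x_\pm-x)\,H(\pm x)\,e^{\theta(x_\pm-x)}\,dx>0 .
$$

In both cases, $L_\pm(\theta_0)\ge0$ implies $L_\pm(\theta)>0$ for $\theta>\theta_0$. Apply this to $L_-$ at $\theta_0=1/|b_0|$ and to $L_+$ at $\theta_0=1/a_1$. We obtain $\Phi>0$ on $(b_0,a_1)$.

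Finally, $L_+(1/a_1)=0$, so there is a sign change on the positive side. The last display gives $L_+'(1/a_1)>0$, that is, $\Phi'(a_1)<0$. This proves (12).

**Step 4: The shape of the maximizer.** If $y_n<1$, then (10) allows us to apply (12) with $b_0=a_n$. By (10), no coordinate lies strictly between $y_n$ and $y_1$. By (11), $y_2\ne y_1$. Hence

$$
y_n<1\quad\Longrightarrow\quad y_2=\dots=y_n. \tag{13}
$$

Now suppose that $y_n>0$, and put $u_i=1+y_i=2+a_i$. Then $\varphi(a_i)=\mu u_i^{-\varepsilon}$ for all $i\ge1$, and the constraint reads $\sum_iu_i^\lambda=2n$. By (9),

$$
\varphi(-1)=\mu\sum_{i=1}^n(u_i-2)\,u_i^{-\varepsilon}=\mu Q,\qquad Q=2\sum_{i=1}^n\big(1-(1+y_i)^{-\varepsilon}\big).
$$

Thus $\Phi(-1)=\mu(Q-1)$. If $Q\ge1$, then (12) applies with $b_0=-1$. Together with (10), it forces all $y_i$ to equal $y_1$, and it gives $\Phi'(a_1)<0$. This contradicts (11). We conclude that

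$$
Q\ge1\quad\Longrightarrow\quad y_n=0. \tag{14}
$$

**Step 5: Part (a).** The function $w\mapsto1-(1+w)^{-\varepsilon/\lambda}$ is concave and vanishes at zero, so it is subadditive. Apply this to the numbers $g(y_i)$, whose sum is $n$. Since $\varepsilon/\lambda=t/\log(n+1)$,

$$
Q\ge2\big(1-(n+1)^{-\varepsilon/\lambda}\big)=2(1-e^{-t})\ge1 .
$$

By (14) and (13), $y=(M,0,\dots,0)$. Hence $K(y)=P(D_1\le1/M)=1-(1-1/M)^n$.

**Step 6: Part (b).** The assumption implies $n\ge3$ and $\varepsilon\ge3/(n+3)$, so $n\varepsilon\ge3/2$. If $y_n\ge1/2$, then

$$
Q\ge2n\big(1-(2/3)^\varepsilon\big)\ge\frac{2n\varepsilon}3\ge1,
$$

contradicting (14). So by (13), $y=(y_1,b,\dots,b)$ with $0\le b<1/2$.

Let $\beta=(n-1)b/n$. Then $g(y_1)\ge n-\lambda n\beta$. The convex function $g^{-1}$ lies above its tangent at $n$, which has slope $(M+1)/(\lambda(n+1))$. Since $M\ge n$,

$$
y_1\ge M-\frac{(M+1)n}{n+1}\,\beta\ge M(1-\beta),\qquad\text{so}\qquad\frac{a_1}{1-\beta}\ge M-\frac1{1-\beta}\ge M-2 .
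$$

Conditioning on all variables except $E_1$, and then using the inequality of arithmetic and geometric means, we find

$$
1-K(y)=\Big(1+\frac1{a_1}\Big)^{-1}\Big(1+\frac{1-b}{a_1}\Big)^{-(n-1)}\ge\Big(1+\frac{1-\beta}{a_1}\Big)^{-n}\ge\Big(1-\frac1{M-1}\Big)^n .
$$

This completes the proof. ∎

### Proof: A single extremal distribution (Proposition 3.2)

Take $Y$ as in Lemma 3.3, with $j_0=1$ and

$$
\delta_j=\frac1{j!}-\frac1{(j+1)!},\qquad z_j=\exp\big(e^{j^3}\big).
$$

Then $\sum_{k\ge j}\delta_k\sim\delta_j$ and $\log(1+z_{j-1})/\log z_j=o(\delta_j)$.

Fix $u>t>0$, and let $n=n_j=\lfloor e^{-u}z_j/\delta_j\rfloor$. As $j\to\infty$, we have $\log n\sim\log z_j$ and $\varepsilon\sim t/\log z_j$. Apply Lemma 3.3 with $\eta=\delta_j/j$. With probability tending to one,

$$
\sum_{i=1}^ng(Y_i)\mathbf 1(Y_i<z_j)\ge n-(1+o(1))\,n\delta_j .
$$

On the other hand, $g(z_j)\sim e^{-t}z_j\sim e^{u-t}\,n\delta_j$. For large $j$, a single occurrence of $z_j$ therefore makes up the shortfall. The probability of at least one occurrence is

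$$
1-(1-\delta_j/z_j)^n\longrightarrow1-\exp(-e^{-u}).
$$

By (3), $\limsup_nP(T_n\ge t)\ge1-\exp(-e^{-u})$. Let $u\downarrow t$. The reverse inequality follows from Theorem 3.1. ∎
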